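# A regional rank condition for time fractional diffusion processes with random actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many actuators are needed for the regional approximate controllability of Riemann–Liouville time fractional diffusion systems of order $\alpha\in(0,1]$ with Neumann boundary conditions. The spatial distributions of the $p$ actuators are independent Gaussian fields on the whole domain, whose covariance is a function of the diffusion operator. We show that the multiplicity in the classical rank condition is replaced by a regional multiplicity, the mass that an orthonormal basis of an eigenspace puts on the target region. If these masses eventually stay uniformly above $p$ on a slightly smaller region, controllability fails almost surely. If they eventually stay uniformly below $p$ on a slightly larger region, the multiplicities are bounded and the target is dense in no component of the domain, it holds almost surely. The threshold is sharp for every $p$. For the Laplacian on the square, one random actuator almost surely controls the whole boundary, while no finite number of them controls any open subregion. On the disc, one random actuator almost surely controls a boundary collar narrower than half the radius, and fails on a wider one.

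## 1. Introduction

A basic question about a distributed system is how many actuators are needed to steer it [1]. For approximate controllability on the whole domain the answer is the rank condition of Fattorini [2] and Sakawa [3]: the number $p$ of actuators must be at least the multiplicity $r_j$ of every eigenvalue. This excludes any finite number of actuators on squares and cubes, see [4]. Regional analysis asks only that the state be steered on a subregion $\omega$ of the domain [5] or on a part $\Gamma$ of its boundary [6]. One expects a smaller target to need fewer actuators, and the problem is to say how many.

For sub-diffusion, which is modelled by time fractional equations [7], regional boundary controllability was studied by Ge, Chen and Kou [8]. Their Theorem 3.1 states the global rank condition as a necessary and sufficient condition for actuators to be $\Gamma$-strategic, so that the count would not depend on the target. Their Theorem 5.1 derives controllability on $\Gamma$ from controllability on an adjacent internal region, and controls are then computed through this reduction. Another way to lower the number of actuators is to perturb the domain so that the spectrum becomes simple [9, 10]. Here the domain is fixed.

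In this paper we address the problem for typical actuators, namely independent Gaussian fields on $\Omega$ whose covariance is a function of the diffusion operator. If $\xi_{j1},\dots,\xi_{jr_j}$ is an orthonormal basis of the $j$-th eigenspace, we call
$$r_j(\omega)=\sum_{k=1}^{r_j}\int_\omega \xi_{jk}^2\,dx \tag{1.1}$$
its *regional multiplicity*. Note that $r_j(\Omega)=r_j$. For Neumann boundary conditions, every $\alpha\in(0,1]$ and every control time, the following statements hold with probability one.

- **A regional rank condition (Theorem 3.1).** The actuators are not $\omega$-strategic if $p<\liminf r_j(\omega')$ for a slightly smaller region $\omega'$. They are $\omega$-strategic if $p>\limsup r_j(\omega'')$ for a slightly larger region $\omega''$, provided the $r_j$ are bounded and $\omega$ is dense in no component of $\Omega$.
- **Squares and cubes (Theorem 4.1).** For the Laplacian on a cube of dimension $n\ge2$, no finite number of random actuators is strategic for any open subregion, however small.
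- **Boundary versus interior (Theorems 5.1 and 5.2).** For the Laplacian on the square or on a ball, one random actuator is strategic for the whole boundary. On the unit disc it is strategic for collars of width less than $1/2$, and not for those of width greater than $1/2$. On balls of dimension $n\geq3$, no finite number is strategic for any collar.

Thus the rank condition of [8] is not necessary. Moreover, on the square, which is the model domain of [8], the reduction to an internal region almost surely does not apply, although the boundary problem is solvable.

Comparing a trace such as (1.1) with a number of constraints goes back to Landau's work on stable sampling and interpolation [11]. Approximate controllability, however, is a completeness property, and Landau also showed that completeness need not obey such a count [12]. Randomness is what restores the count here. Random exponential systems were studied in [13, 14, 15]. Our proof uses neither their methods from function theory nor stationarity.

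Its main step bounds from below the distance of each random vector from the span of infinitely many others. Such distances, and expansion conditions, are standard tools for finite random matrices, see [16]. We combine them with Rado's transversal theorem [17] and the finite propagation calculus of [18]. The square also requires the theorem of Beukers and Smyth on roots of unity on curves [19], and an interpolation lemma in the spirit of Ellia and Peskine [20]. We know of no earlier threshold of this kind for regional controllability.

Section 2 contains the setting and an example. The regional rank condition is proved in Section 3, and Section 4 treats squares and cubes. Section 5 compares internal and boundary controllability.

## 2. Regional controllability with random actuators

### 2.1. Problem statement

Let $\Omega\subset\mathbf R^n$ be a bounded open set with Lipschitz boundary. It may have finitely many components. Let $A=\operatorname{div}(a\nabla\cdot)-a_0$ with Neumann boundary conditions, where $a$ is a symmetric uniformly positive matrix, $a_0\geq0$, and both are smooth on $\overline\Omega$. Put $L=-A$ and $Z=H^1(\Omega)$. The inner product and norm of the real space $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

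The distinct eigenvalues of $L$ are $\nu_j^2$, with $0\le\nu_1<\nu_2<\cdots$. The eigenspace $E_j$ has dimension $r_j$ and orthogonal projection $P_j$. For a set $S$ of indices we write $E_S=\bigoplus_{j\in S}E_j$ and $P_S=\sum_{j\in S}P_j$. Eigenfunction expansions of elements of $Z$ converge in $Z$, and Weyl's bound gives
$$\sum_{\nu_j\le\tau}r_j\le C(1+\tau)^n. \tag{2.1}$$

We consider the system
$${}_0D_t^\alpha z(t)=Az(t)+\sum_{i=1}^p g_iu_i(t),\quad t\in(0,b],\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in Z, \tag{2.2}$$
where ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann–Liouville derivative and integral, $g_i\in L^2(\Omega)$ and $u\in L^\infty(0,b;\mathbf R^p)$. With the Mittag-Leffler function $E_{\alpha,\alpha}$, put $W(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha L)$. The final state of the mild solution is
$$z(b,u)=W(b)z_0+Hu,\qquad Hu=\sum_{i=1}^p\int_0^bW(b-s)g_i\,u_i(s)\,ds .$$
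In a sector around the positive axis one has $|E_{\alpha,\alpha}(-x)|\le C/(1+|x|)$ [21, Theorem 1.6]. Hence $W(t)g_i$ is analytic in $t>0$ with values in $Z$, and its $Z$-norm is at most $Ct^{\alpha-1}(1+t^{-\alpha/2})$. In particular $Hu\in Z$.

By *random actuators* we always mean
$$g_i=\sum_{j}\sigma_j\sum_{k=1}^{r_j}\zeta_{ijk}\,\xi_{jk},\qquad i=1,\dots,p, \tag{2.3}$$
where the $\zeta_{ijk}$ are independent standard normal variables, $\sigma_j>0$ and $\sum r_j\sigma_j^2<\infty$. The Whittle–Matérn fields, for which $\sigma_j$ is a negative power of $1+\nu_j^2$, are examples. None of our results depends on the choice of the $\sigma_j$.

### 2.2. Definition and characterizations

Let $p_\omega$ and $p_\Gamma$ be the restrictions to nonempty open sets $\omega\subset\Omega$ and $\Gamma\subset\partial\Omega$. Let $\gamma:Z\to H^{1/2}(\partial\Omega)$ be the trace operator.

**Definition 2.1.** The actuators are *$\omega$-strategic* if the states $p_\omega z(b,u)$ are dense in $p_\omega Z$ for the norm of $H^1(\omega)$. They are *$\Gamma$-strategic* if the states $p_\Gamma\gamma z(b,u)$ are dense in $H^{1/2}(\Gamma)$.

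For Lipschitz $\omega$ we have $p_\omega Z=H^1(\omega)$, which is the target space of [8]. Put
$$V_j=\operatorname{span}\{P_jg_1,\dots,P_jg_p\}\subset E_j .$$
The following characterization is the usual argument of [2].

**Proposition 2.1.** *The closure of $\operatorname{Im}H$ in $Z$ is the closed span of the spaces $V_j$.*

**Proof.** We have $P_jHu\in V_j$, which gives one inclusion.

Let $f\in Z'$ annihilate $\operatorname{Im}H$. Then $f(W(t)g_i)=0$ on $(0,b)$, and by analyticity for all $t>0$. The Laplace transform gives $f((s^\alpha+L)^{-1}g_i)=0$ for $s>0$. So the meromorphic function $\lambda\mapsto f((\lambda+L)^{-1}g_i)$ vanishes identically, and so do its residues $f(P_jg_i)$. The Hahn–Banach theorem gives the other inclusion. ∎

**Remark 2.1.** Define
$$\mathcal N(\omega)=\{f\in L^2(\Omega): f=0\text{ outside }\omega,\ f\perp V_j\text{ for all }j\}.$$
If $\mathcal N(\omega)\neq\{0\}$, the reachable states are not even dense in $L^2(\omega)$, so the actuators are not $\omega$-strategic. Allowing unbounded controls does not help, since $P_jHu\in V_j$ whenever $Hu$ is defined.

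For the actuators (2.3), the $V_j$ are independent and uniformly distributed subspaces of $E_j$ of dimension $\min(p,r_j)$.

For subsets of $\Omega$ we write $O'\prec O$ if $O'\subset O$ and $\operatorname{dist}(O',\Omega\setminus O)>0$. Both sets may touch $\partial\Omega$.

### 2.3. An example

Let $\Omega\subset\mathbf R$ consist of $r$ separate intervals of length one, and let $A=d^2/dx^2$. This describes $r$ identical rods driven by the same $p$ inputs. Every eigenvalue has multiplicity $r$, so global controllability requires $p\ge r$.

Let $\omega$ be a finite union of intervals which is dense in none of the rods. The Riemann–Lebesgue lemma gives $r_j(\omega)\to|\omega|$. By Theorem 3.1 below, $p$ random actuators are almost surely $\omega$-strategic if $p>|\omega|$, and almost surely not if $p<|\omega|$. Hence the threshold in that theorem is sharp for every $p$.

We close the section with a frequency cutoff which almost preserves supports.

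**Lemma 2.1.** *Let $\varepsilon>0$ and $\theta>1$. There are $c,C>0$ and, for all large $\tau$, functions $F_\tau:[0,\infty)\to[0,1]$ such that*
$$F_\tau\ge\tfrac13\ \text{ on }[0,\tau],\qquad F_\tau(\nu)\le Ce^{-c\sqrt\nu}\ \text{ for }\nu\ge\theta\tau,$$
*and $F_\tau(\sqrt L)h$ is supported within distance $\varepsilon$ of the support of $h$, for every $h\in L^2(\Omega)$.*

**Proof.** Take an even real bump function of Gevrey order 2, and let $\varphi$ be the square of its Fourier transform, normalized to have integral one. Then $\varphi$ is even and $0\le\varphi(\nu)\le Ce^{-c\sqrt{|\nu|}}$. The function $F_\tau(\nu)=\int_{\nu-\tau}^{\nu+\tau}\varphi$ satisfies the stated bounds.

It has the form $\int\chi_\tau(t)\cos(t\nu)\,dt$, where $\chi_\tau$ is supported in an interval around $0$ that is independent of $\tau$ and as short as we like. The last assertion follows from the finite propagation speed of $\cos(t\sqrt L)$, as in [18]. ∎

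## 3. Regional strategic actuators

Both halves of the regional rank condition follow from one result on random vectors. It is applied to the spaces $V_j$ inside the target, and to their orthogonal complements outside it.

Fix disjoint sets of indices $J$ and $J_0$, with $J$ infinite, and a bounded sequence of positive integers $(d_j)_{j\in J}$. For a measurable set $O\subset\Omega$ put
$$K(O)=\{f\in L^2(\Omega): f=0\text{ outside }O,\ P_jf=0\text{ for all }j\in J_0\}.$$
Fix $O'\prec O$, and let $\Pi'$ be the orthogonal projection onto $K(O')$. We use the following expansion condition.

**(H)** *There are $\eta,C_0>0$ such that, for every $\tau\ge2$ and every nonempty $S\subset\{j\in J:\nu_j\le\tau\}$, some subspace $X\subset K(O')$ satisfies*
$$\dim X\ge(1+\eta)\sum_{j\in S}d_j,\qquad \|P_Sh\|\ge\tau^{-C_0}\|h\|\quad(h\in X).$$

**Lemma 3.1.** *If $\eta>0$ and $\sum_k\|\Pi'\xi_{jk}\|^2\ge(1+2\eta)d_j$ for all $j\in J$, then (H) holds with this $\eta$.*

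**Proof.** The squared singular values of $P_S:K(O')\to E_S$ are at most one, and their sum is $\sum_{j\in S}\sum_k\|\Pi'\xi_{jk}\|^2$. Those smaller than $\eta/\dim E_S$ contribute at most $\eta$. Hence there are at least $(1+\eta)\sum_Sd_j$ others. Let $X$ be the span of the corresponding singular vectors, and use (2.1). ∎

For each $j\in J$ take $d_j$ standard Gaussian vectors in $E_j$, all independent. List them as $v_1,v_2,\dots$ in order of nondecreasing eigenvalue. Write $v_l\in E_{j(l)}$ and $\mu_l=\nu_{j(l)}$. By (2.1),
$$\mathsf n(\tau):=\#\{l:\mu_l\le\tau\}\le C(1+\tau)^n. \tag{3.1}$$

**Proposition 3.1.** *Assume (H). Then the following hold almost surely.*

*(1) There are $\psi_l\in K(O)$ and a finite random constant $B$ such that*
$$(\psi_l,v_m)=\delta_{lm},\qquad \|\psi_l\|\le\exp\big(B(1+\mu_l)^{1/4}\big).$$

*(2) The space $\mathcal N=\{f\in K(O):(f,v_l)=0\text{ for all }l\}$ is infinite dimensional.*

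**Proof.** Write $K=K(O)$, and let $\Pi$ be the orthogonal projection onto $K$. Fix $\theta>1$ with $\theta^n<1+\eta$. Take $F_\tau$ from Lemma 2.1 with $\varepsilon<\operatorname{dist}(O',\Omega\setminus O)$. Then $F_\tau(\sqrt L)$ maps $K(O')$ into $K$.

*Step 1: finitely many vectors.* Fix $N$. By (H), for every $T\subset\{1,\dots,N\}$ the spaces $\Pi E_{j(l)}$, $l\in T$, span a space of dimension at least $|T|$. Rado's theorem [17] states that under this condition one can choose linearly independent vectors, one from each of the $N$ spaces.

The Gram determinant of $\Pi v_1,\dots,\Pi v_N$ is therefore a nonzero polynomial in the Gaussian coordinates. So these vectors are almost surely linearly independent. In Steps 1–3, $\psi_1,\dots,\psi_N$ denotes the dual basis of their span.

Let $Q$ be the orthogonal projection onto $\{f\in K:(f,v_i)=0,\ i\le N\}$. Define $Q_l$ in the same way with the constraint $i=l$ omitted, and $Q_{lm}$ with the constraints $i=l,m$ omitted. Then
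$$\|Q_lv_l\|=1/\|\psi_l\|,$$
and both $Q_l$ and $Q_{lm}$ are independent of $v_l$.

If $G$ is a fixed linear map on $E_j$ and $v$ is a standard Gaussian vector in $E_j$, then $\|Gv\|\ge\|G\|\,|\zeta|$ for a standard normal variable $\zeta$. Hence $\mathbf P(\|G\|>t\|Gv\|)\le1/t$. Let $M\ge1$. This bound and Markov's inequality show that, with probability at least $1-7/M$, for all $l\ne m$ up to $N$,
$$\|Q_lP_{j(l)}\|\le Ml^2\|Q_lv_l\|,\qquad \|Q_{lm}P_{j(l)}\|\le Ml^2m^2\|Q_{lm}v_l\|,\qquad \|v_l\|\le Ml^2r_{j(l)}. \tag{3.2}$$
We assume (3.2) in Steps 2 and 3.

*Step 2: a large dual vector constrains its whole eigenspace.* We claim that for all $f\in K$ and $l\le N$,
$$\|\psi_l\|\,\|P_{j(l)}f\|\le2Ml^2\Big(\|f\|+\sum_{m\le N}m^2\|\psi_m\|\,|(f,v_m)|\Big). \tag{3.3}$$

We have $f=Qf+\sum_m(f,v_m)\psi_m$. The vectors $Qf$ and $\psi_l$ lie in the range of $Q_l$. So the first inequality of (3.2) gives
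$$\|P_{j(l)}Qf\|\le Ml^2\|f\|/\|\psi_l\|,\qquad \|P_{j(l)}\psi_l\|\le Ml^2 .$$

Now let $m\ne l$, and put $y_l=Q_{lm}v_l$ and $y_m=Q_{lm}v_m$. Computing the area of the parallelogram spanned by these two vectors in two ways gives
$$\|y_l\|/\|\psi_m\|=\|y_m\|/\|\psi_l\| .$$
For a unit vector $x\in E_{j(l)}$ we have an orthogonal decomposition $Q_{lm}x=ty_m+Q_lx$. By (3.2),
$$|t|\le Ml^2m^2\frac{\|y_l\|}{\|y_m\|}=Ml^2m^2\frac{\|\psi_m\|}{\|\psi_l\|},\qquad \|Q_lx\|\le\frac{Ml^2}{\|\psi_l\|}.$$
Since $\psi_m$ lies in the range of $Q_{lm}$ and $(y_m,\psi_m)=1$, we have $(x,\psi_m)=t+(Q_lx,\psi_m)$. Therefore
$$\|P_{j(l)}\psi_m\|\le2Ml^2m^2\|\psi_m\|/\|\psi_l\| ,$$
and (3.3) follows.

*Step 3: one large dual vector forces too many others.* Let
$$B=\max_{l\le N}\,(1+\mu_l)^{-1/4}\log\|\psi_l\| ,$$
with the maximum attained at $l_0$. We show that $B\le B_M$, where $B_M$ is deterministic and independent of $N$.

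We may assume $B\ge1$. Put $Y=\log\|\psi_{l_0}\|$, so that $B\le Y$ and $\mu_{l_0}\le Y^4$. It suffices to obtain a contradiction when $Y$ is large in terms of $M$.

Put $\tau_s=Y^5\theta^s$. By (3.1) and $\theta^n<1+\eta$, there is a constant $C_1$ such that $s_*=\lceil C_1\log Y\rceil$ satisfies
$$(1+\eta)^{s_*}>\mathsf n(\tau_{s_*}) \tag{3.4}$$
for large $Y$. Moreover $\tau_{s_*}\le Y^C$. With a constant $D$ to be fixed below, define for $0\le s\le s_*$
$$T_s=\{l\le N:\ \mu_l\le\tau_s,\ \ \|\psi_l\|\ge e^YY^{-sD}\}.$$
All these sets contain $l_0$. By (3.4) there is $s<s_*$ with
$$|T_{s+1}|<(1+\eta)|T_s| .$$
In the rest of this step the constants $C$ do not depend on $D$, $M$, $N$ or $Y$.

Apply (H) to $S=j(T_s)$ and $\tau=\tau_s$. Since $\sum_Sd_j\ge|T_s|$, we have $\dim X>|T_{s+1}|$. So there is a unit vector $h\in X$ orthogonal to all $v_m$ with $m\in T_{s+1}$. The function $f=F_{\tau_s}(\sqrt L)h$ belongs to $K$ and satisfies
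$$\|f\|\le1,\qquad \|P_Sf\|\ge Y^{-C},\qquad (f,v_m)=F_{\tau_s}(\mu_m)(h,v_m). \tag{3.5}$$

We split the sum in (3.3) into three parts, using (2.1), (3.1) and the last inequality of (3.2).

- The terms with $m\in T_{s+1}$ vanish.
- The terms with $m\notin T_{s+1}$ and $\mu_m\le\tau_{s+1}$ have $\|\psi_m\|<e^YY^{-(s+1)D}$. Their sum is at most $MY^Ce^YY^{-(s+1)D}$.
- If $\mu_m>\tau_{s+1}$, then $B\le Y\le\mu_m^{1/5}$. Hence $\|\psi_m\|\le\exp(2\mu_m^{9/20})$, while $F_{\tau_s}(\mu_m)\le C\exp(-c\mu_m^{1/2})$. The sum of these terms is at most $CM$.

Now divide (3.3) by $\|\psi_l\|$, sum over $l\in T_s$ and compare with (3.5). This gives a constant $C_2$, independent of $D$, such that
$$1\le M^2Y^{C_2}\big(e^{-Y}Y^{s_*D}+Y^{-D}\big).$$
Fix $D=C_2+1$. Since $Y^{s_*D}=\exp O(\log^2Y)$, the right side tends to zero as $Y\to\infty$. This is the required contradiction.

*Step 4: proof of (1).* Consider the event that, for every $l\le N$, the distance from $\Pi v_l$ to the span of the other $\Pi v_m$, $m\le N$, is at least $\exp(-B_M(1+\mu_l)^{1/4})$. By Steps 1–3 it has probability at least $1-7/M$.

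These events decrease with $N$, so their intersection satisfies the same probability bound. Letting $M\to\infty$, we obtain such lower bounds almost surely for the distances to the closed span of all the other vectors. Let $\psi_l$ now be the component of $\Pi v_l$ orthogonal to that closed span, divided by its squared norm. This proves (1).

*Step 5: proof of (2).* By the Borel–Cantelli lemma, $\|v_l\|$ almost surely grows at most polynomially in $\mu_l$. Suppose that $\dim\mathcal N<\infty$. There are arbitrarily large $\tau$ with
$$\mathsf n(\theta\tau)+\dim\mathcal N<(1+\eta)\,\mathsf n(\tau).$$
Otherwise, since $\mathsf n(\tau)\to\infty$, we would have $\liminf\mathsf n(\theta\tau)/\mathsf n(\tau)\ge1+\eta>\theta^n$, contrary to (3.1).

For such $\tau$, apply (H) to $S=\{j\in J:\nu_j\le\tau\}$. There is a unit vector $h\in X$ such that $f=F_\tau(\sqrt L)h$ is orthogonal to $\mathcal N$ and to all $v_l$ with $\mu_l\le\theta\tau$. By (1) and Lemma 2.1, the series
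$$e=\sum_{\mu_l>\theta\tau}(f,v_l)\psi_l$$
converges, and $\|e\|=O(\exp(-c'\sqrt\tau))$ for some $c'>0$. Since $f-e\in\mathcal N$, we get $\|f\|^2=(f,e)$, and so $\|f\|\le\|e\|$. For large $\tau$ this contradicts $\|f\|\ge\tau^{-C_0}/3$. ∎

We can now prove the regional rank condition.

**Theorem 3.1.** *Let $g_1,\dots,g_p$ be the random actuators (2.3), and let $\omega\subset\Omega$ be open.*

*(1) Suppose that $\liminf_jr_j(\omega')>p$ for some $\omega'\prec\omega$. Then almost surely $\mathcal N(\omega)$ is infinite dimensional, and the actuators are not $\omega$-strategic.*

*(2) Suppose that the $r_j$ are bounded and that $\overline\omega$ contains no component of $\Omega$. Suppose also that there are $\omega''\succ\omega$ and $\delta>0$ such that $r_j(\omega'')\le p-\delta$ for all but finitely many $j$ with $r_j>p$. Then the actuators are almost surely $\omega$-strategic.*

**Proof.** (1) Take $O=\omega$, $O'=\omega'$, $J_0=\emptyset$, $d_j=p$ and $J=\{j>j_0\}$, with $j_0$ large. Since $\sum_k\|\Pi'\xi_{jk}\|^2=r_j(\omega')$, Lemma 3.1 gives (H). Apply Proposition 3.1(2) to the vectors $\sigma_j^{-1}P_jg_i$. The indices $j\le j_0$ add only finitely many constraints.

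(2) Choose $j_0$ beyond the exceptional indices, and put
$$J=\{j>j_0:r_j>p\},\qquad d_j=r_j-p .$$
The spaces $E_j\ominus V_j$, $j\in J$, are independent and uniformly distributed of dimension $d_j$. By Proposition 2.1, being strategic depends only on the $V_j$. We may therefore assume that each $E_j\ominus V_j$ is spanned by $d_j$ Gaussian vectors $v_l$ as above.

If $J$ is infinite, take $J_0=\emptyset$ and $O'=\Omega\setminus\omega''$. Let $O\succ O'$ be a neighbourhood of $O'$ at positive distance from $\omega$. For $j\in J$,
$$r_j(O')=r_j-r_j(\omega'')\ge d_j+\delta .$$
The $d_j$ are bounded, so Lemma 3.1 applies. Proposition 3.1(1) then provides dual vectors $\psi_l$ supported in $O$.

Let $f\in Z'$ vanish on $\ker p_\omega$ and on every $V_j$. We must show that $f=0$. Put $f_j=\sum_kf(\xi_{jk})\xi_{jk}$. Then $f_j\in E_j\ominus V_j$, and $f(\phi)=\sum_j(f_j,\phi)$ for $\phi\in Z$. In particular $f_j=0$ when $r_j\le p$. For $j\in J$ write $f_j=\sum_{j(l)=j}c_lv_l$.

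When $J$ is infinite, put $q(\lambda)=\prod_{j\le j_0}(\lambda-\nu_j^2)$ and test $f$ on
$$\phi=q(L)F_\tau(\sqrt L)\psi_l ,$$
where $\tau\ge\mu_l$ is large and the $\varepsilon$ of Lemma 2.1 is less than $\operatorname{dist}(O,\omega)$. This function belongs to $Z$ and vanishes in $\omega$. Hence
$$0=f(\phi)=q(\mu_l^2)F_\tau(\mu_l)\,c_l ,$$
so every $c_l$ is zero.

Whether $J$ is finite or infinite, $f$ is thus a finite sum of eigenfunctions. It vanishes on the open set $\Omega\setminus\overline\omega$. Applying polynomials in $L$ shows that each $f_j$ vanishes there too. This set meets every component of $\Omega$, so elliptic unique continuation gives $f=0$. ∎

## 4. Regional controllability in squares and cubes

In this section $\Omega=(0,\pi)^n$ with $n\ge2$, and $A=\Delta$. The normalized eigenfunctions are
$$\xi_k=c_k\prod_{i=1}^n\cos(k_ix_i),\qquad k\in\mathbf N_0^n .$$
Let $r(m)$ be the multiplicity of the eigenvalue $m=|k|^2$, and put
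$$\Lambda_R=\{k\in\mathbf N_0^n:r(|k|^2)\le R\}.$$

Theorem 3.1(1) does not cover the square, because infinitely many of its eigenvalues are simple or double. We shall place the eigenvalues of small multiplicity in $J_0$. To do so, we must show that their eigenfunctions remain uniformly independent on every open set.

We say that a finite set of points is *separated in degree $D$* if, for each of its points, some polynomial of degree at most $D$ is nonzero there and vanishes at all the others.

**Lemma 4.1.** *Let $P\in\mathbf C[x,y]$ be squarefree of degree $t$, let $\mathcal Z$ be a finite set of zeros of $P$, and let $\kappa\in\mathbf N$. Suppose that each irreducible factor $P_1$ of $P$ vanishes at no more than $\kappa\deg P_1$ points of $\mathcal Z$. Then $\mathcal Z$ is separated in degree $\kappa+2t$.*

**Proof.** We first find, by induction on $t$, a polynomial $G$ of degree at most $\kappa+t$ which is coprime to $P$ and vanishes on $\mathcal Z$. For $t=0$ take $G=1$.

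For $t\ge1$, the polynomials of degree at most $\kappa+t$, taken modulo $P$, form a space of dimension
$$t(2\kappa+t+3)/2>\kappa t\ge|\mathcal Z| .$$
So one of them, $G_1$, vanishes on $\mathcal Z$ and is not divisible by $P$. Write $P=P'P''$ with $P''=\gcd(P,G_1)$, so that $\deg P''<t$. By induction there is $G_2$ of degree at most $\kappa+\deg P''$ which is coprime to $P''$ and vanishes on $\mathcal Z\cap\{P''=0\}$.

Then $G=G_1+P'G_2$ has degree at most $\kappa+t$ and vanishes on $\mathcal Z$. Each irreducible factor of $P$ divides exactly one of the two summands, so $G$ is coprime to $P$.

Thus $\mathcal Z$ lies in the intersection of two plane curves without a common component. Such a complete intersection, and hence each of its subsets, imposes independent conditions on polynomials of degree at least $\deg P+\deg G-2$, see [22]. ∎

We also need the following theorem of Beukers and Smyth [19]. Let $P$ be a Laurent polynomial in two variables whose Newton polygon has area $V$. Then either $P$ has at most $22V$ zeros whose coordinates are both roots of unity, or $P$ has a factor $x^ey^{e'}-\zeta$, where $(e,e')\ne(0,0)$ and $\zeta$ is a root of unity. For a polynomial of degree $t$ we have $22V\le11t^2$.

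**Lemma 4.2.** *For every $R$ and every nonempty open $O'\subset\Omega$ there is $c(R)>0$ with the following property. For every $k^*\in\mathbf N_0^n$ and all finite sums over $k\in\Lambda_R\cup\{k^*\}$,*
$$\int_{O'}\Big|\sum y_k\xi_k\Big|^2dx\ge c(R)\sum|y_k|^2 .$$

**Proof.** Fix $\delta>0$ so small that $O'$ contains a cube $x_0+[0,30\pi n\delta]^n$.

*Step 1: a sieve.* Let $N$ be the product of all primes $q\equiv1\pmod4$ up to a large bound. For each of them choose $i_q$ with $i_q^2\equiv-1\pmod q$. Let $\mathcal B_0$ be the set of $\beta\in(\mathbf Z/N)^2$ for which
$$\beta_1+i_q\beta_2\equiv0\pmod q \tag{4.1}$$
holds for at most $R$ primes $q\mid N$. Let $\mathcal B$ consist of $\mathcal B_0$, the class of $0$, and the classes of $(\pm k_1^*,\pm k_i^*)$ for $2\le i\le n$.

If $k\in\Lambda_R$, then all the pairs $(\pm k_1,\pm k_i)$ reduce to elements of $\mathcal B$. Indeed, suppose that such a pair is nonzero and satisfies (4.1) for $s$ primes. These primes divide $k_1^2+k_i^2$. By the two squares formula, this number has at least $2^s$ representations by pairs in $\mathbf N_0^2$. Hence $2^s\le r(|k|^2)\le R$.

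By the Chinese remainder theorem, the conditions (4.1) are independent events of probability $1/q$ on $(\mathbf Z/N)^2$. The same holds on any line $\{\beta+tw:t\in\mathbf Z/N\}$ with $w\in\mathbf Z^2$ primitive, for those $q$ that do not divide $|w|^2$. The sum of $1/q$ over the primes $q\equiv1\pmod 4$ diverges. So we can fix $N\ge1/\delta$, independently of $k^*$, such that

- $|\mathcal B|\le\delta^2N^2/2$;
- every such line with $\max(|w_1|,|w_2|)\le1/\delta$ contains at most $\delta N$ points of $\mathcal B$.

*Step 2: separation.* For a vector $\beta$ of residues, let $z_\beta$ be the point with coordinates $\exp(2\pi\mathrm i\beta_i/N)$. Put $\mathcal Z=\{z_\beta:\beta\in\mathcal B\}$. Counting coefficients shows that some nonzero polynomial $P$ of degree $t\le\delta N$ vanishes on $\mathcal Z$. We may take $P$ squarefree.

Let $P_1$ be an irreducible factor of $P$. In the first case of the Beukers–Smyth theorem, it vanishes at no more than $11\delta N\deg P_1$ points of $\mathcal Z$.

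In the second case it defines a curve $x^ey^{e'}=\zeta$, with $e,e'$ coprime and $\deg P_1\ge\max(|e|,|e'|)$. The residues $\beta$ for which $z_\beta$ lies on this curve, if there are any, form a line of $N$ points with direction $(e',-e)$. If $\deg P_1>1/\delta$, then $N\le\delta N\deg P_1$. Otherwise Step 1 shows that the curve contains at most $\delta N$ points of $\mathcal Z$.

So Lemma 4.1 applies with $\kappa=\lceil11\delta N\rceil$, and $\mathcal Z$ is separated in degree $14\delta N$. Put
$$\mathcal B_n=\{\beta\in(\mathbf Z/N)^n:(\beta_1,\beta_i)\in\mathcal B\text{ for }2\le i\le n\}.$$
By multiplying separating polynomials in the pairs of variables $(1,i)$, we see that $\{z_\beta:\beta\in\mathcal B_n\}$ is separated in degree $D=\lfloor14n\delta N\rfloor$.

*Step 3: the inequality.* Expand $U=\sum y_k\xi_k$ in exponentials. Write $U=\sum_{\beta\in\mathcal B_n}U_\beta$, where $U_\beta$ collects the frequencies congruent to $\beta$ modulo $N$. For $m\in\{0,\dots,D\}^n$,
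$$U(x+2\pi m/N)=\sum_\beta z_\beta^m\,U_\beta(x).$$
By Step 2 the matrix $(z_\beta^m)$ is injective. Hence
$$\sum_m|U(x+2\pi m/N)|^2\ge c\sum_\beta|U_\beta(x)|^2 .$$
Only finitely many sets $\mathcal B$ can occur, so $c$ can be chosen independently of $k^*$.

Integrate over $x\in x_0+[0,2\pi/N)^n$. The translated cells are disjoint and lie in $O'$, so the left side gives at most $\int_{O'}|U|^2$. Each $|U_\beta|^2$ has period $2\pi/N$ in every variable. By Parseval's identity, the right side gives a fixed positive multiple of $\sum|y_k|^2$. ∎

**Theorem 4.1.** *Let $\Omega=(0,\pi)^n$ with $n\ge2$, let $A=\Delta$, and let $p$ be arbitrary. Almost surely, the random actuators (2.3) are not $\omega$-strategic for any nonempty open $\omega\subset\Omega$, and every $\mathcal N(\omega)$ is infinite dimensional.*

**Proof.** The space $\mathcal N(\omega)$ increases with $\omega$. It is therefore enough to treat countably many balls, and hence one fixed ball $\omega$.

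Take $O=\omega$ and a smaller concentric ball $O'$. Put $J_0=\{j:r_j\le4p\}$, let $J$ be its complement, which is infinite, and let $d_j=p$. We verify (H) with $\eta=1$.

For $x\in L^2(\Omega)$, the number $\|\Pi'x\|$ is the distance in $L^2(O')$ from $x$ to the span of the $\xi_k$ with $k\in\Lambda_{4p}$. Lemma 4.2 therefore gives
$$\|\Pi'\xi_k\|^2\ge c(4p)\qquad(k\notin\Lambda_{4p}).$$
Choose $R\ge4p$ with $c(4p)R\ge7p$. Split a given set $S\subset J$ into $S_1=\{j\in S:r_j\le R\}$ and $S_2=S\setminus S_1$.

If $|S_1|\ge|S|/2$, use Lemma 4.2 with this $R$. It gives $\|\Pi'x\|^2\ge c(R)\|x\|^2$ on $E_{S_1}$. The space $X=\Pi'E_{S_1}$ then has dimension at least $4p|S_1|\ge2p|S|$, and $\|P_Sh\|^2\ge c(R)\|h\|^2$ on $X$.

If $|S_2|\ge|S|/2$, note that $\sum_k\|\Pi'\xi_{jk}\|^2\ge7p$ whenever $r_j>R$. Apply Lemma 3.1 to these indices with $\eta=3$. It gives a space $X$ of dimension at least $4p|S_2|\ge2p|S|$ on which $\|P_Sh\|\ge\|P_{S_2}h\|\ge\tau^{-C_0}\|h\|$.

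Thus (H) holds. Apply Proposition 3.1(2) to the vectors $\sigma_j^{-1}P_jg_i$, $j\in J$. The resulting functions are also orthogonal to $E_j$ for every $j\in J_0$, so they belong to $\mathcal N(\omega)$. ∎

## 5. The connection between internal and boundary regional controllability

Controllability on an internal region adjacent to $\Gamma$ implies controllability on $\Gamma$ [6], [8, Theorem 5.1]. We now show that the converse can fail with probability one, for all adjacent regions at once.

### 5.1. Case of the square

**Theorem 5.1.** *Let $\Omega=(0,\pi)^2$ and $A=\Delta$. Almost surely, one random actuator (2.3) is $\partial\Omega$-strategic, and hence $\Gamma$-strategic for every $\Gamma$. Almost surely, no finite number of random actuators is strategic for any internal region.*

**Proof.** The second assertion is Theorem 4.1. For the first, let $f\in Z'$ vanish on $H_0^1(\Omega)=\ker\gamma$ and on every $V_j$. We must show that $f=0$.

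Put $f_k=f(\cos k_1x_1\cos k_2x_2)$. With independent standard normal variables $\zeta_k$, we have
$$\sum_{|k|^2=m}\zeta_kc_kf_k=0\quad\text{for every eigenvalue }m. \tag{5.1}$$
If $k\equiv k'\pmod2$, the function $(\cos k_1x_1-\cos k_1'x_1)(\cos k_2x_2-\cos k_2'x_2)$ vanishes on $\partial\Omega$. Therefore
$$f_{(k_1,k_2)}-f_{(k_1',k_2)}-f_{(k_1,k_2')}+f_{(k_1',k_2')}=0. \tag{5.2}$$

For an integer $\tau$, let $\mathcal G_\tau=\{0,\dots,2\tau-1\}^2$. We use the following fact.

$(*)$ *Let $\mathcal U$ be a fixed linear space of arrays on $\mathcal G_\tau$. Almost surely, every array in $\mathcal U$ which satisfies (5.1) for all $m<4\tau^2$ is nonzero on at most $\dim\mathcal U$ of the circles $|k|^2=m<4\tau^2$.*

To prove it, impose the equations one at a time. If the current solution space does not vanish on the next circle, the next equation almost surely lowers its dimension, because its coefficients are independent of the earlier ones. This can happen at most $\dim\mathcal U$ times. We apply $(*)$ below to countably many deterministic spaces, so almost surely it holds for all of them.

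The arrays on $\mathcal G_{2\tau}$ satisfying (5.2) are determined by their entries with $\min(k_1,k_2)\le1$. They form a space of dimension at most $16\tau$. By $(*)$ and the divisor bound $r(m)=O(m^{1/10})$, the array $(f_k)$ has at most $\tau^{3/2}$ nonzero entries in $\mathcal G_\tau$ when $\tau$ is large.

Each of the four parity classes of $\mathcal G_\tau$ is a $\tau\times\tau$ array. It has a row with at most $\sqrt\tau$ nonzero entries. More than half of its columns have at most $2\sqrt\tau$ nonzero entries, and one of these columns meets that row in a zero entry. By (5.2), on this class
$$f_k=y_{k_1}+y'_{k_2},$$
where $y$ and $y'$ together have at most $3\sqrt\tau$ nonzero entries.

Hence the restriction of $(f_k)$ to $\mathcal G_\tau$ lies in one of finitely many deterministic spaces of dimension at most $12\sqrt\tau$. By $(*)$ again, it is nonzero on at most $12\sqrt\tau$ circles with $m<4\tau^2$.

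Suppose that $f_k\ne0$ for some $k$, and take $\tau>|k|$ large. By symmetry we may assume $y_{k_1}\ne0$. Then $f_{(k_1,l)}\neq0$ for at least $\tau/2-1-3\sqrt\tau$ values $l<\tau$. These points lie on distinct circles with $m<4\tau^2$, which is a contradiction. ∎

### 5.2. Case of the ball

**Theorem 5.2.** *Let $\Omega$ be the unit ball of $\mathbf R^n$, $n\ge2$, and let $A=\Delta$. For $0<\rho<1$ put $\omega_\rho=\{1-\rho<|x|<1\}$. The following hold almost surely for the random actuators (2.3).*

*(1) One actuator is $\partial\Omega$-strategic.*

*(2) If $n=2$, one actuator is $\omega_\rho$-strategic for every $\rho<1/2$ and for no $\rho>1/2$.*

*(3) If $n\ge3$, no finite number of actuators is $\omega_\rho$-strategic for any $\rho$.*

**Proof.** Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, and let $h_\ell$ be its dimension. Neumann eigenvalues belonging to different degrees are distinct [23]. Apart from the constants, each eigenspace therefore has the form
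$$E_j=|x|^{1-n/2}\,\mathrm J_{\ell+n/2-1}(\nu_j|x|)\,\mathcal H_\ell ,$$
where $\mathrm J$ denotes the Bessel function. Let $I_\ell$ be the infinite set of indices of degree $\ell$.

The radial factor does not vanish at $|x|=1$, since its derivative does. So the traces $\gamma P_jg_1$, $j\in I_\ell$, are independent nondegenerate Gaussian vectors in $\mathcal H_\ell$, and they span it almost surely. This proves (1).

For fixed $\ell$, the function $\sqrt t\,\mathrm J_{\ell+n/2-1}(t)$ is bounded and equals $\sqrt{2/\pi}\cos(t-t_\ell)+o(1)$ as $t\to\infty$, for a constant $t_\ell$. If $O'$ is a concentric shell or ball of radial width $w$, it follows that
$$r_j(O')\to h_\ell\,w\qquad(j\to\infty,\ j\in I_\ell). \tag{5.3}$$
Let $J_0$ be the complement of $I_\ell$. Multiplication by the indicator of $O'$ preserves the degree. Hence $\sum_k\|\Pi'\xi_{jk}\|^2=r_j(O')$ for $j\in I_\ell$. By monotonicity in $\rho$, it suffices to consider rational $\rho$.

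Suppose that $h_\ell\rho>p$. Take $O=\omega_\rho$, a slightly thinner collar $O'$, $d_j=p$, and let $J$ be $I_\ell$ with finitely many indices removed. By (5.3), Lemma 3.1 and Proposition 3.1(2), the space $\mathcal N(\omega_\rho)$ is infinite dimensional. For $n\ge3$ the $h_\ell$ are unbounded, which proves (3). For $n=2$ we have $h_1=2$, which proves the negative part of (2).

Finally let $n=2$, $p=1$ and $\rho<1/2$. Take concentric discs $O'\prec O$ with radii strictly between $1/2$ and $1-\rho$. Let $f$ and $f_j$ be as in the proof of Theorem 3.1(2). For $j\in I_0$ we have $r_j=1$, so $f_j=0$.

For $\ell\ge1$, the limit in (5.3) exceeds $d_j=r_j-1=1$. Proposition 3.1(1) then gives dual vectors of degree $\ell$ supported in $O$. The test functions used in the proof of Theorem 3.1(2) show that $f_j=0$ for all but finitely many $j\in I_\ell$.

The finite sum $\sum_{j\in I_\ell}f_j$ has degree $\ell$, and it is orthogonal to every test function of degree $\ell$ supported in $\{|x|<1-\rho\}$. So it vanishes on that disc, and by analyticity it vanishes everywhere. Hence $f=0$. ∎

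## 6. Conclusions

For the Gaussian actuators (2.3), we have obtained a necessary condition and a sufficient condition for regional controllability by comparing the number of actuators with the regional multiplicities $r_j(\omega)$. The conditions do not depend on the fractional order or on the control time, and they give exact thresholds for systems of rods and for collars of the disc. On the square and on balls of dimension at least three, boundary controllability almost surely holds with one actuator and cannot be obtained through an internal collar.

Several questions are not settled here. Theorem 3.1 does not decide the critical case, nor the general case in which the $r_j(\omega)$ lie on both sides of $p$ infinitely often. We have not treated the boundary problem for cubes of dimension at least three. The proofs use the independence of the spectral components, so they make no claim about specially designed actuators or about random actuators confined to a small support.
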